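\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\st}{\quad\textrm{s.t.}\quad}
\newcommand*{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\diag}{diag}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{defn}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\begin{document}
\title{A Short Exactness Proof for a Penalty Approach to
$\ell_0$-Sparse Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kanzow and Wei{\ss} rewrite $\ell_0$-sparse optimization problems as smooth
programs with a complementarity constraint, which they then penalize. Their
main exactness theorem says that, near a stationary point satisfying a sparse
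Mangasarian--Fromovitz condition, all stationary points of the penalized
problem are stationary for the reformulation once the penalty parameter is
large. We give a short direct proof. A weighted difference of the two
stationarity equations does not contain the penalty parameter and bounds the
multipliers. Their sum then bounds the penalty parameter at any point which
violates complementarity. The same two identities also give a sharp estimate
for stationary points outside the neighborhood covered by the theorem.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

This note is concerned with the problem
\begin{equation}\tag{SPO}\label{SPO}
  \min_x \ f(x) + \rho \norm{x}_0 \st x \in X,
\end{equation}
in which $\norm{x}_0$ counts the nonzero entries of $x$, the weight $\rho$ is
positive, and
\[
  X := \{ x \in \RR^n \mid g(x) \le 0, \ h(x) = 0, \ x \ge 0 \}.
\]
The functions $f \colon \RR^n \to \RR$, $g \colon \RR^n \to \RR^m$, and
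$h \colon \RR^n \to \RR^q$ are continuously differentiable.

The discontinuous term in \eqref{SPO} can be approximated, by convex or
nonconvex functions, or it can be reformulated exactly; see \cite{LeThi2015}
for an overview. An exact reformulation by complementarity constraints is due
to Feng et al.\ \cite{Feng2018}. Kanzow, Schwartz, and Wei{\ss} \cite{KSW2025}
showed that it preserves both local and global minima.

Kanzow and Wei{\ss} \cite{KW2023} extend this construction to a class of
reformulations and solve them by moving the complementarity constraint into the
objective function. Penalties of this type have been studied for general
mathematical programs with equilibrium constraints (MPECs) in
\cite{ATW2007,HuRalph2004,RalphWright2004}. A nonsmooth variant for variables
without sign constraints, with corresponding exactness results, appears in
\cite{KW2025}.

The main exactness result of \cite{KW2023} is Theorem~6.5 there. It shows that,
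locally and for large penalty parameters, penalization creates no new
stationary points. Its predecessor for MPECs, under stronger assumptions, is
due to Ralph and Wright \cite{RalphWright2004}. The proof in \cite{KW2023} is
an argument by contradiction in seven steps. Along a sequence of penalty
parameters tending to infinity, it first identifies the zero components of the
auxiliary variable. This removes the penalty parameter from some of the
stationarity equations, which are then used to bound the multipliers. A second
limit argument identifies the zero components of $x$.

We prove the same theorem under the same assumptions. Our observation is that
the penalty parameter can be eliminated algebraically, before anything is known
about which components vanish. As a result, the proof needs neither of the two
identification steps and no sequences. Two ingredients of \cite{KW2023} are
retained and proved again here: stationary points of the reformulation have no
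biactive index, and the constraint qualification serves to bound multipliers.

Section~\ref{Sec:Reformulation} recalls the reformulation and its penalized
version. Section~\ref{Sec:CQs} states the stationarity conditions and the
constraint qualification. The exactness theorem is proved in
Section~\ref{Sec:Exact}, and Section~\ref{Sec:Final} comments on the reason for
the cancellation.

As for notation, $x \circ y$ is the componentwise product, $e_i$ is the $i$-th
unit vector, and $e$ is the vector of all ones. We set
$I_0(x) := \{ i \mid x_i = 0 \}$ and $I_g(x) := \{ i \mid g_i(x) = 0 \}$.
Vector inequalities are meant componentwise, and $\norm{\cdot}$ is the
Euclidean norm or the induced matrix norm.

\section{Reformulation and Penalized Problem}\label{Sec:Reformulation}

As in \cite{KW2023}, let $p^\rho(y) = \sum_{i=1}^n p_i^\rho(y_i)$, where the
functions $p_i^\rho \colon \RR \to \RR$ have the following properties:
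\begin{itemize}
  \item[(P.1)] $p_i^\rho$ is convex and has exactly one minimizer $s_i^\rho$,
    which is positive;
  \item[(P.2)] $p_i^\rho(0) - p_i^\rho(s_i^\rho) = \rho$;
  \item[(P.3)] $p_i^\rho$ is continuously differentiable.
\end{itemize}
By (P.1) and (P.3),
\begin{equation}\label{Eq:Signs}
  (p_i^\rho)'(0) < 0 \qquad \text{and} \qquad
  (p_i^\rho)'(t) > 0 \quad \text{for } t > s_i^\rho .
\end{equation}
The complementarity reformulation of \eqref{SPO} is
\begin{equation}\tag{SPOcp}\label{SPOcp}
  \min_{x,y} \ f(x) + p^\rho(y) \st x \in X, \ y \ge 0, \ x \circ y = 0,
\end{equation}
and the penalized problem with parameter $\alpha > 0$ is
\begin{equation}\tag{Pen($\alpha$)}\label{Pen}
  \min_{x,y} \ f(x) + p^\rho(y) + \alpha x^T y \st x \in X, \ y \ge 0 .
\end{equation}
The following remark explains the link with \eqref{SPO}. It condenses the
argument of \cite[Section~3]{KW2023} and is not used later.

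\begin{remark}
For fixed $x \in X$, the best feasible $y$ in \eqref{SPOcp} is the vector
$y(x)$ with entries $s_i^\rho$ on $I_0(x)$ and $0$ elsewhere. By (P.2), the
resulting value is $f(x) + \rho \norm{x}_0 + \sum_i p_i^\rho(s_i^\rho)$. Thus
$x^*$ is a global minimum of \eqref{SPO} if and only if $(x^*,y(x^*))$ is one
of \eqref{SPOcp}, and the ``only if'' part holds for local minima as well. For
the local ``if'' part, note that $I_0(x) \subseteq I_0(x^*)$ and
$f(x) > f(x^*) - \rho$ for $x \in X$ near $x^*$. Such an $x$ can improve on
$x^*$ only if $I_0(x) = I_0(x^*)$, and then $(x,y(x^*))$ improves on
$(x^*,y(x^*))$.
\end{remark}

\section{Optimality Conditions and Constraint Qualification}\label{Sec:CQs}

By a stationary point we mean a KKT point. We collect the multipliers of $g$
and $h$ in one vector $w = (\lambda,\mu) \in \RR^m \times \RR^q$ and define the
matrix $A(x)$ by
\[
  A(x) w := g'(x)^T \lambda + h'(x)^T \mu .
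\]
For $x \in X$ and $y \ge 0$, consider the system
\begin{subequations}\label{Eq:KKT}
\begin{gather}
  \nabla f(x) + A(x) w + \eta \circ y = \nu^x, \label{Eq:KKTx} \\
  \nabla p^\rho(y) + \eta \circ x = \nu^y, \label{Eq:KKTy} \\
  \lambda, \nu^x, \nu^y \ge 0, \quad \lambda \circ g(x) = 0, \quad
  \nu^x \circ x = 0, \quad \nu^y \circ y = 0 . \label{Eq:KKTc}
\end{gather}
\end{subequations}
It contains the KKT conditions of both problems:
\begin{itemize}
  \item $(x,y)$ is stationary for \eqref{SPOcp} if and only if $x \circ y = 0$
    and \eqref{Eq:KKT} has a solution $(w,\nu^x,\nu^y)$ for some
    $\eta \in \RR^n$;
  \item $(x,y)$ is stationary for \eqref{Pen} if and only if \eqref{Eq:KKT} has
    a solution $(w,\nu^x,\nu^y)$ for $\eta = \alpha e$.
\end{itemize}
If the complementarity constraint is written as $x^T y = 0$, then $\eta$ is
restricted to multiples of $e$, and nothing below changes.

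The constraint qualification of \cite[Definition~4.1]{KW2023} is the usual
Mangasarian--Fromovitz condition for the constraints $g(x) \le 0$, $h(x) = 0$,
and $x_i = 0$ for $i \in I_0(x^*)$.

\begin{defn}
A point $x^* \in X$ satisfies \emph{SP-MFCQ} if the conditions
\[
  A(x^*) w + \sum_{i \in I_0(x^*)} \gamma_i e_i = 0, \qquad
  \lambda \ge 0, \qquad \lambda \circ g(x^*) = 0
\]
on $w = (\lambda,\mu)$ and $\gamma_i \in \RR$ imply $w = 0$ and $\gamma = 0$.
\end{defn}

\noindent
We use it in the form of an inequality. This is a version of the classical
relation between MFCQ and bounded multipliers, cf.\ \cite{Gauvin1977}.

\begin{lem}\label{Lem:CQ}
If $x^* \in X$ satisfies SP-MFCQ, then there are $\sigma > 0$ and a
neighborhood $V$ of $x^*$ such that
\[
  \sigma \norm{w} \le \norm{x \circ (A(x) w)}
\]
for all $x \in V$ and all $w = (\lambda,\mu)$ with $\lambda \ge 0$ and
$\lambda \circ g(x) = 0$.
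\end{lem}

\begin{proof}
Put $B(x) := \diag(x) A(x)$ and
$W := \{ (\lambda,\mu) \mid \lambda \ge 0, \ \lambda \circ g(x^*) = 0 \}$. If
$w \in W$ and $B(x^*) w = 0$, then $A(x^*) w$ vanishes outside $I_0(x^*)$, so
$w = 0$ by SP-MFCQ. The unit vectors of the closed cone $W$ form a compact set,
hence $\norm{B(x^*) w} \ge 2 \sigma \norm{w}$ on $W$ for some $\sigma > 0$.
Choose $V$ such that $\norm{B(x) - B(x^*)} \le \sigma$ and
$I_g(x) \subseteq I_g(x^*)$ for $x \in V$. Then every $w$ in the statement lies
in $W$, and the triangle inequality gives the claim.
\end{proof}

\section{Exactness of the Penalty Approach}\label{Sec:Exact}

We start with the easy direction, which is \cite[Theorem~6.3]{KW2023}.

\begin{prop}
A stationary point $(x,y)$ of \eqref{SPOcp} is stationary for \eqref{Pen}
whenever $\alpha$ is sufficiently large.
\end{prop}

\begin{proof}
Take a solution of \eqref{Eq:KKT} and let $\alpha \ge \max_i \eta_i$. Add
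$(\alpha e - \eta) \circ y \ge 0$ to $\nu^x$ and
$(\alpha e - \eta) \circ x \ge 0$ to $\nu^y$. Since $x \circ y = 0$, this gives
a solution of \eqref{Eq:KKT} with $\alpha e$ in place of $\eta$.
\end{proof}

\noindent
The converse can only hold locally, as \cite[Example~6.4]{KW2023} shows.

\begin{example}\label{Ex:Counter}
Let $n = 1$, $\rho = 1$, $X = [0,\infty)$, $f(x) = -x$, and
$p^\rho(y) = \frac12 (y - \sqrt2)^2$. For $\alpha > 1/\sqrt2$, the point
\[
  (x,y) = \Big( \frac{\sqrt2}{\alpha} - \frac{1}{\alpha^2}, \
  \frac{1}{\alpha} \Big)
\]
solves $-1 + \alpha y = 0$ and $y - \sqrt2 + \alpha x = 0$. It is therefore
stationary for \eqref{Pen}, although $xy > 0$.
\end{example}

\noindent
We now come to the main result, \cite[Theorem~6.5]{KW2023}.

\begin{thm}[Kanzow and Wei{\ss}]\label{Thm:Main}
Suppose that $(x^*,y^*)$ is stationary for \eqref{SPOcp} and that $x^*$
satisfies SP-MFCQ. Then there are a neighborhood $U$ of $(x^*,y^*)$ and a
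number $\alpha^* > 0$ with the following property: if $\alpha \ge \alpha^*$ and
$(x,y) \in U$ is stationary for \eqref{Pen}, then $(x,y)$ is stationary for
\eqref{SPOcp}.
\end{thm}

\begin{proof}
We have $x^* + y^* > 0$, since $x_i^* = y_i^* = 0$ would give
$\nu_i^y = (p_i^\rho)'(0) < 0$ in \eqref{Eq:KKTy}. Take $\sigma$ and $V$ from
Lemma~\ref{Lem:CQ}, and let $U \subseteq V \times \RR^n$ be a compact
neighborhood of $(x^*,y^*)$ on which $x + y > 0$.

Let $(x,y) \in U$ be stationary for \eqref{Pen} with any $\alpha > 0$, so that
\eqref{Eq:KKT} holds with $\eta = \alpha e$. Multiply \eqref{Eq:KKTx} by $x$
and \eqref{Eq:KKTy} by $y$, componentwise, and subtract. The right-hand sides
vanish by \eqref{Eq:KKTc}, and the two terms $\alpha \, x \circ y$ cancel. What
remains is
\begin{equation}\label{Eq:Difference}
  x \circ (A(x) w) = y \circ \nabla p^\rho(y) - x \circ \nabla f(x).
\end{equation}
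Lemma~\ref{Lem:CQ} gives $\norm{w} \le M/\sigma$, where $M$ is the maximum over
$U$ of the norm of the right-hand side.

If $x_i y_i > 0$ for some $i$, then $\nu_i^x = \nu_i^y = 0$, and adding the
$i$-th rows of \eqref{Eq:KKTx} and \eqref{Eq:KKTy} yields
\begin{equation}\label{Eq:Sum}
  \alpha = - \frac{\big[ \nabla f(x) + A(x) w + \nabla p^\rho(y) \big]_i}
  {x_i + y_i}.
\end{equation}
The right-hand side is a continuous function of $(x,y,w)$ on the compact set
$U \times \{ w \mid \norm{w} \le M/\sigma \}$, and neither the function nor the
set depends on $\alpha$. Let $\alpha^* > 0$ exceed its maximum for every
$i = 1, \ldots, n$. For $\alpha \ge \alpha^*$, equation \eqref{Eq:Sum} is
impossible, so $x \circ y = 0$. As \eqref{Eq:KKT} holds, $(x,y)$ is stationary
for \eqref{SPOcp}.
\end{proof}

\noindent
The stationarity of $(x^*,y^*)$ was used only to keep the denominator in
\eqref{Eq:Sum} positive. Without it, the same two identities show where
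complementarity can fail.

\begin{thm}\label{Thm:Compact}
Let $K \subseteq X$ be a nonempty compact set whose points all satisfy SP-MFCQ.
Then there is a constant $C$ such that, for every $\alpha > 0$, every
stationary point $(x,y)$ of \eqref{Pen} with $x \in K$, and every index $i$,
\[
  x_i y_i = 0 \qquad \text{or} \qquad x_i + y_i \le C/\alpha .
\]
\end{thm}

\begin{proof}
Finitely many neighborhoods from Lemma~\ref{Lem:CQ} cover $K$, so its
inequality holds on $K$ with a single $\sigma > 0$. Moreover,
$y_i \le s_i^\rho$ for all $i$, since otherwise \eqref{Eq:Signs} and
\eqref{Eq:KKTy} would give $\nu_i^y y_i > 0$. Hence $(x,y)$ lies in the compact
set $K \times \prod_i [0,s_i^\rho]$, and \eqref{Eq:Difference} bounds $w$
independently of $\alpha$ and $(x,y)$. The numerator in \eqref{Eq:Sum} is
therefore bounded in absolute value by a constant $C$. Since \eqref{Eq:Sum}
holds whenever $x_i y_i > 0$, the claim follows.
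\end{proof}

\noindent
Example~\ref{Ex:Counter} shows that the order $1/\alpha$ cannot be improved.

\section{Final Remarks}\label{Sec:Final}

The cancellation in \eqref{Eq:Difference} comes from a symmetry. The scaling
$(x_i,y_i) \mapsto (t x_i, y_i/t)$ with $t > 0$ preserves both the penalty term
and the sign constraints. The $i$-th row of \eqref{Eq:Difference} says that the
derivative of the Lagrangian along this scaling vanishes at $t = 1$, so it
cannot involve $\alpha$, $\nu^x$, or $\nu^y$. A related device is familiar from
the analysis of MPEC methods, e.g.\ in \cite{Scholtes2001}, where the gradient
of a product is treated asymptotically as a multiple of the gradient of its
vanishing factor. Here the gradient of the product is eliminated exactly. The
nonsmooth penalty term $\alpha \sum_i |x_i| y_i$ of \cite{KW2025} has the same
symmetry, and it cancels in the same way because $x_i \xi_i = |x_i|$ for every
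subgradient $\xi_i$ of the absolute value at $x_i$.

\end{document}
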